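# Strictly Between Early and Late Fusion: Minimax Rates for Cooperative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative learning joins early and late fusion by a path of estimators, indexed by the weight $\rho$ of an agreement penalty. We ask whether the inside of this path can learn at a faster *rate* than both of its ends, and show that it can. Give each view an arbitrary class of $N$ bounded models, put $\varepsilon^2=(\log N)/n$, and let $v$ be the disagreement between the views in the best fused model. For $0\le\rho\le1$, the worst-case excess risk is of order $\rho v+\min(\varepsilon,\varepsilon^2/\rho)$. Early fusion therefore has rate $\varepsilon$, late fusion has rate $v+\varepsilon^2$, and a suitable $\rho$ has rate $\varepsilon\sqrt v+\varepsilon^2$. No method that returns one model per view does better, and a simple criterion attains this rate without knowing $v$. With $M$ views, all fixed points of the one-at-a-time algorithm are guaranteed to be within $O(v)$ of optimal exactly when $1/(M+1)<\rho<2$. A greedy version of that algorithm has rate $\varepsilon\sqrt v+\varepsilon^2+v/M$, which is optimal among methods that make few calls to black-box learners.

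## 1 Introduction

Many studies measure several sets of features, or "views", on the same samples. Early fusion fits the views to the response jointly, while late fusion fits them separately and averages. The *cooperative learning* method of Ding, Li, Narasimhan and Tibshirani (2022) adds a penalty for disagreement between the views to the joint squared error. The weight $\rho=0$ gives early fusion, $\rho=1$ gives late fusion, and each view may have its own learner.

As a concrete example, suppose that a researcher wants one sparse score from proteomics and one small tree from imaging, whose average predicts an outcome. Neither class of models is convex, and neither is likely to contain the truth. Can an intermediate $\rho$ gain more than a constant factor over both ends? If so, would ordinary shrinkage do as well? And can the gain be had by refitting one view at a time?

The existing theory does not answer these questions. Ding et al. treat a Gaussian factor model with one feature per view and show that the test error decreases as $\rho$ leaves zero. Their argument is that the bias is of second order while the variance falls at first order, which is also true of ridge regression.

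In this paper we answer the three questions with matching upper and lower bounds, assuming only bounded data and models. For instance, let the classes have bounded size and let the best fused model have disagreement $n^{-1/2}$. Early and late fusion can then both have excess risk $n^{-1/2}$ on the same sample. Cooperative learning with $\rho=n^{-1/4}$ has excess risk $O(n^{-3/4})$.

Section 2 gives the rates for two views and relates them to earlier work. Section 3 treats more than two views and the one-at-a-time algorithm. Section 4 covers generalized linear models and infinite classes. We close with a discussion, and the proofs are in the appendix.

## 2 Cooperative learning with arbitrary learners

### 2.1 Two data views

We observe $n$ independent copies of $(X_1,X_2,Y)$, with $|Y|\le1$. View $m$ has a class $\mathcal G_m$ of at most $N$ functions of $X_m$, with values in $[-1,1]$. We write $\|\cdot\|$ for the population $L_2$ norm. For a pair $g=(g_1,g_2)$, the fused predictor, the risk and the disagreement are
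$$\bar g=\tfrac12(g_1+g_2),\qquad R(g)=\|Y-\bar g\|^2,\qquad V(g)=\tfrac14\|g_1-g_2\|^2 .$$
A subscript $n$ denotes the sample version. A *cooperative fit* $\hat g_\rho$ is any minimizer over $\mathcal G_1\times\mathcal G_2$ of
$$Q_n(g)=R_n(g)+\rho V_n(g). \tag{1}$$
With $f_m=g_m/2$, this is twice the objective of Ding et al.

A *problem* is a distribution together with the classes. For $0\le v\le1$, let $\mathcal P(v)$ be the set of problems in which some minimizer $g^*$ of $R$ has $V(g^*)\le v$. The excess risk is
$$\mathcal E(g)=R(g)-R(g^*).$$
The benchmark is thus the best fused model, with no penalty.

Throughout, $8\le N\le e^{n/4}$, and $c,C$ denote positive universal constants. For $0<\delta<1$, put
$$\varepsilon=\sqrt{\frac{\log N}{n}},\qquad \lambda=27\sqrt{\frac{\log(N/\delta)}{n}}. \tag{2}$$
By a *rate* we mean the order of the worst-case $(1-\delta)$-quantile of the excess risk, for a small fixed $\delta$. In that case $\lambda\asymp\varepsilon$.

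The following observation explains why agreement helps. For any pair $g$, the hybrids $(g_1,g_2^*)$ and $(g_1^*,g_2)$ are also available, and neither beats $g^*$. Adding these two inequalities gives
$$\|\bar g-\bar g^*\|^2\le 2\,\mathcal E(g)+V(g-g^*). \tag{3}$$
Without its last term, (3) is the Bernstein condition, which gives fast rates for convex classes (Bartlett and Mendelson, 2006). A fused class can therefore violate that condition only through disagreement, and disagreement can be measured and penalized.

### 2.2 Excess risk along the path

To choose $\rho$, we use the training error plus an *unsquared* agreement penalty:
$$S(g)=R_n(g)+\lambda\sqrt{V_n(g)}. \tag{4}$$

**Proposition 1.** *For every problem in $\mathcal P(v)$, the following hold with probability at least $1-\delta$.*

*(a) For all $\rho\in[0,1]$,*
$$\mathcal E(\hat g_\rho)\le C\{\rho v+\min(\lambda,\lambda^2/\rho)\}.$$

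*(b) If $\hat\rho$ minimizes $S(\hat g_\rho)$ over $\rho\in\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$, then*
$$\mathcal E(\hat g_{\hat\rho})\le C(\lambda\sqrt v+\lambda^2).$$

### 2.3 Relation to early/late fusion

Both terms in Proposition 1(a) are necessary, and they can occur on the same sample.

**Proposition 2.** *For all $v,\rho_-,\rho_+\in[0,1]$, there is a problem in $\mathcal P(v)$ on which, with probability at least $c$, all cooperative fits satisfy*
$$\mathcal E(\hat g_\rho)\ge c\min(\varepsilon,\varepsilon^2/\rho_-)\quad(0\le\rho\le\rho_-),\qquad\quad \mathcal E(\hat g_\rho)\ge c\rho_+v\quad(\rho_+\le\rho\le1).$$

Taking $\rho_-=\rho_+=\rho$ shows that the rate at $\rho$ is $\rho v+\min(\varepsilon,\varepsilon^2/\rho)$. In particular:

| Method | Weight $\rho$ | Rate |
|---|---|---|
| Early fusion | $0$ | $\varepsilon$ |
| Late fusion | $1$ | $v+\varepsilon^2$ |
| Cooperative learning | $\min(1,\varepsilon/\sqrt v)$ | $\varepsilon\sqrt v+\varepsilon^2$ |

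Taking $\rho_-=0$ and $\rho_+=1$ shows that even an oracle choosing between the two ends has excess risk at least $c\min(\varepsilon,v)$. Cooperative learning beats this by an unbounded factor whenever $\varepsilon^2\ll v\ll1$. The best weight grows as the views agree more, in line with the trend that Ding et al. report.

Call a procedure *proper* if it returns one model from each class. It may be randomized, and it may know $v$.

**Proposition 3.** *For every proper procedure, there is a problem in $\mathcal P(v)$ on which its excess risk is at least $c(\varepsilon\sqrt v+\varepsilon^2)$ with probability at least $1/3$.*

### 2.4 Relation to shrinkage and validation

When $v=0$ and $N$ is fixed, Proposition 1(b) gives excess risk $O(1/n)$. Two natural substitutes do not.

**Proposition 4.** *Let $\mathcal G_1=\mathcal G_2=\{-1,1\}$. For each method below, there is a distribution with $v=0$ on which the excess risk is at least $n^{-1/2}$ with probability at least $c$.*

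*(a) Minimize $R_n(g)+P_1(g_1)+P_2(g_2)$, for any fixed penalties $P_1,P_2$.*

*(b) Use $\hat g_\rho$, with $\rho$ chosen from any grid containing $0$ to minimize the error on an independent validation set of size $n$.*

Thus the penalty must couple the views, and the tuning rule must lean toward agreement, as (4) does.

### 2.5 Relation to existing approaches

Objective (1) also appears in *negative correlation learning* (Liu and Yao, 1999), through the ambiguity decomposition of Krogh and Vedelsby (1995). Reeve and Brown (2018) study its degrees of freedom for fixed basis functions, and Ortega et al. (2022) give PAC-Bayesian bounds. Jeffares et al. (2023) observe that jointly trained learners "collude" through cancelling errors. *Co-regularization* uses agreement, typically on unlabeled data, to reduce the complexity of a class (Rosenberg and Bartlett, 2007; Kakade and Foster, 2007). To our knowledge, these literatures do not separate the inside of the path from both ends in rate, or prove it minimax.

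The closest result is for *Q-aggregation* (Dai, Rigollet and Zhang, 2012; Lecué and Rigollet, 2014), which minimizes the analogue of (1) over all mixtures of a dictionary. In fixed design, Theorem 3.1 of Dai et al., applied to the union of our classes, gives the trade-off $\rho v+\varepsilon^2/\rho$ for $\rho\le1/2$. That estimator is not proper, since it optimizes over the whole convex set of mixtures. For a general nonconvex class, proper procedures cannot avoid the slow rate (see Lee et al., 1998). We show that the trade-off survives with one model per view and fixed weights, because exchanging views takes the place of convexity.

We borrow several other ideas. Comparison with an intermediate predictor is standard in aggregation (Audibert, 2007; Kanade et al., 2022), and Eaton et al. (2026) use midpoints to bound disagreement between training runs. Summing over unilateral changes is the smoothness argument of Roughgarden (2015). Criterion (4) is analogous to sample variance penalization (Maurer and Pontil, 2009). The form of our stopping tolerance below comes from Dai et al.

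## 3 More than two data views

### 3.1 Rates

With $M\ge2$ views, put
$$\bar g=\frac1M\sum_mg_m,\qquad V(g)=\frac1M\sum_m\|g_m-\bar g\|^2=\frac1{M^2}\sum_{m<l}\|g_m-g_l\|^2. \tag{5}$$
With $f_m=g_m/M$, (1) is again twice the objective of Ding et al. Assume $M\le N$. Then Propositions 1–3 hold as stated, with constants free of $M$, and we prove them in this generality.

With enough views, improper procedures have no advantage.

**Proposition 5.** *For every procedure, proper or not, there is a problem in $\mathcal P(v)$ on which its excess risk is at least $c\{\varepsilon^2+\min(\varepsilon\sqrt v,M\varepsilon^2)\}$ with probability at least $1/3$.*

### 3.2 One-at-a-time algorithm

Minimizing (1) over $g_m$ alone is a least squares fit of $\mathcal G_m$ to the working response
$$r_m=\frac{MY-(1-\rho)\sum_{l\ne m}g_l}{1+(M-1)\rho}. \tag{6}$$
Ding et al. iterate these fits. For nonconvex classes the iteration can stop away from the global minimum, so we first ask how bad its stopping points can be. Call $g$ a *fixed point* if no change of a single view lowers the population objective $Q=R+\rho V$.

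**Proposition 6.** *Fix $M$ and $\rho\ge0$. There is a finite $K$ such that $\mathcal E(g)\le Kv$ for all $v$, all problems in $\mathcal P(v)$ and all fixed points $g$, if and only if*
$$\frac1{M+1}<\rho<2 .$$
*For $1/(M+1)<\rho\le1$, the smallest such constant is*
$$K=\frac{M\rho^2}{(M+1)\rho-1}.$$

Below this window, the views can be locked into cancelling one another's errors. Above it, they can be locked into agreeing on a poor model. The displayed constant is smallest at $\rho=2/(M+1)$, where it equals $4M/(M+1)^2$.

It is not necessary to reach a fixed point.

**Algorithm 1.** *Greedy one-at-a-time algorithm.*

**Input:** a weight $\rho\in[2/(M+1),1]$ and any starting tuple $g$, such as the late fusion fit.

1. Fit each view $m$ to $r_m$. Record the decrease in $Q_n$ if this fit alone replaced $g_m$. Let $\Gamma(g)$ be the sum of the $M$ decreases.
2. If $\Gamma(g)\le\rho V_n(g)/8+1/n$, return $g$.
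3. Otherwise update the view with the largest decrease, and go to step 1.

**Proposition 7.** *Algorithm 1 makes at most $26M\log(4Mn)+2$ updates. Run it for each $\rho=2^j/(M+1)\le1$ with $j\ge1$, and let $\tilde g$ be the output with the smallest $S$. For every problem in $\mathcal P(v)$, with probability at least $1-\delta$,*
$$\mathcal E(\tilde g)\le C(\lambda\sqrt v+\lambda^2+v/M).$$

The extra term cannot be removed. Call a proper procedure *modular* if it accesses the classes only through learner calls. A call submits a view $m$ and a response vector, and receives a least squares fit from $\mathcal G_m$.

**Proposition 8.** *Let $N\ge C$. For every modular procedure that makes at most $cN/\log N$ calls, there is a problem in $\mathcal P(v)$ on which its excess risk is at least $v/(2M)$ with probability at least $1/3$.*

Proposition 7 uses only $O(M^2\log M\log(Mn))$ calls. For any budget between this and $cN/\log N$, we obtain the following minimax rates.

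| Procedures | Minimax rate | Attained by |
|---|---|---|
| Modular | $\varepsilon^2+\varepsilon\sqrt v+v/M$ | Algorithm 1 |
| Proper | $\varepsilon^2+\varepsilon\sqrt v$ | Cooperative learning |
| Unrestricted | $\varepsilon^2+\min(\varepsilon\sqrt v,M\varepsilon^2)$ | Cooperative learning if $v\le M^2\varepsilon^2$, otherwise the star estimator |

The last entry uses Audibert (2007): for a bounded response and $D$ bounded predictors, the star estimator has excess risk at most $C\log(D/\delta)/n$ with probability $1-\delta$. Here $D=N^M$.

**Remark A.** The three rates coincide when $M\ge\sqrt v/\varepsilon$, and one-at-a-time fitting is then minimax among all procedures. For $M=2$, by contrast, the modular rate equals that of late fusion. With two views, the gain in Section 2.3 requires a joint search.

## 4 Some extensions

### 4.1 Generalized linear models

Let $R(g)=\mathrm E\,\ell(\bar g,Y)$ and keep the quadratic agreement penalty. Suppose that $|\ell'|\le L$ and $0<\alpha\le\ell''\le\beta$ on $[-1,1]$, where derivatives are in the first argument. This covers logistic regression.

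**Proposition 9.** *For two views, Proposition 1 holds for this risk, after multiplying $\lambda$ and $C$ by constants that depend only on $\alpha,\beta,L$.*

### 4.2 Infinite classes

Propositions 1 and 7 hold with $\lambda$ doubled if each $\mathcal G_m$ is compact in the supremum norm and has a $1/n$-net of size at most $N$. The verification follows Lemma 2. For example, take $k$-sparse linear predictors with $\|\theta\|_1\le1$ and $p$ features in $[-1,1]$. The logarithm of the net size is then at most $Ck\log(pn)$, and no condition on the correlations of the features is needed.

## 5 Discussion

The agreement penalty supplies the curvature that a nonconvex fused class lacks. It does so at a cost $\rho v$, and balancing the two effects gives the minimax rate.

Our comparisons are worst-case, and the constant in $\lambda$ is conservative. For convex classes the Bernstein condition already holds, so this mechanism does not explain the two-view lasso gains of Ding et al. We have also assumed exact least squares learners. Finally, greedy updates alternate when $M=2$, but we have not bounded the running time of cyclic updates for $M>2$.

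## Appendix A. Upper bounds and fixed points

We begin with two lemmas. Note that $\sqrt V$ is a seminorm on tuples, that $V(g)\le1$ for tuples from the classes, and that $M^{-1}\sum_m\|d_m\|^2=\|\bar d\|^2+V(d)$. The same holds for the sample versions. Put $b=(1-\rho)/M$.

**Lemma 1.** *Let $g,h$ be tuples, let $d=h-g$, and let $g^{(m)}$ be $g$ with $g_m$ replaced by $h_m$. In the population and in the sample,*
$$\sum_m\{Q(g^{(m)})-Q(g)\}=Q(h)-Q(g)+b\{V(d)-(M-1)\|\bar d\|^2\}. \tag{7}$$

*Proof.* We have $Q(g+d)-Q(g)=\Lambda(d)+\|\bar d\|^2+\rho V(d)$, where
$$\Lambda(d)=\frac2M\sum_m\langle\bar g-Y+\rho(g_m-\bar g),\,d_m\rangle .$$
If only view $m$ changes, the quadratic part equals $(\rho+b)\|d_m\|^2/M$. The left side of (7) is therefore $\Lambda(d)+(\rho+b)\{\|\bar d\|^2+V(d)\}$. Now use $1-\rho-b=(M-1)b$. ∎

Apply (7) at $g^*$ with $\rho=0$, where its left side is nonnegative. For every tuple $g$, with $d=g-g^*$, this gives
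$$(M-1)\|\bar d\|^2-V(d)\le M\mathcal E(g). \tag{8}$$
For $M=2$ this is (3).

**Lemma 2.** *With probability at least $1-\delta$, we have $V_n(g^*)\le2v+\lambda^2$ and, for every tuple $g$,*
$$\mathcal E(g)\le2\{S(g)-R_n(g^*)\}+2\lambda\sqrt v+4\lambda^2. \tag{9}$$

*Proof.* Let $\zeta=\lambda/3$ and $\mathcal U=\{Y\}\cup\bigcup_m\mathcal G_m$, so that $|\mathcal U|\le2N^2$. For $\phi,\psi,\phi',\psi'\in\mathcal U$, the product $(\phi-\psi)(\phi'-\psi')$ is bounded by $4$ and has second moment at most $4\|\phi-\psi\|^2$. By Bernstein's inequality, its sample mean deviates by more than $\|\phi-\psi\|\sqrt{8x/n}+8x/n$ with probability at most $2e^{-x}$. Take $x=10\log(N/\delta)$ and a union bound. With probability at least $1-\delta$, all quadruples satisfy
$$|\langle\phi-\psi,\phi'-\psi'\rangle_n-\langle\phi-\psi,\phi'-\psi'\rangle|\le\zeta\|\phi-\psi\|+\zeta^2. \tag{10}$$

Averaging (10) over the pairs in (5) gives $|V_n(g)-V(g)|\le\zeta\sqrt{V(g)}+\zeta^2/2$. Hence
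$$\sqrt{V_n(g)}\le\sqrt{V(g)}+\zeta,\qquad\sqrt{V(g)}\le\sqrt{V_n(g)}+2\zeta .$$
The first inequality gives the bound on $V_n(g^*)$.

Now let $d=g-g^*$ and $D^2=M^{-1}\sum_m\|d_m\|^2$. Since $\mathcal E(g)=\langle\bar d,\bar g-Y\rangle+\langle\bar d,\bar g^*-Y\rangle$, averaging (10) again gives
$$\mathcal E(g)\le R_n(g)-R_n(g^*)+2\zeta D+2\zeta^2 .$$
By (8), $D^2\le\frac M{M-1}\{\mathcal E(g)+V(d)\}$, and so
$$D\le\sqrt2\,\bigl\{\sqrt{\mathcal E(g)}+\sqrt{V_n(g)}+\sqrt v+2\zeta\bigr\}.$$
Using $2\sqrt2\,\zeta\sqrt{\mathcal E}\le\mathcal E/2+4\zeta^2$, we obtain
$$\tfrac12\mathcal E(g)\le R_n(g)-R_n(g^*)+3\zeta\bigl\{\sqrt{V_n(g)}+\sqrt v\bigr\}+12\zeta^2,$$
which implies (9). ∎

For the classes in Section 4.2, apply (10) to the nets. Passing to arbitrary members adds at most $16/n+2\zeta/n\le3\zeta^2$ to its right side, so (10) holds with $2\zeta$ in place of $\zeta$. The upper bounds use the size of the classes nowhere else.

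### A.1 Proof of Proposition 1

Since $\mathcal E\le4$, we may assume $\lambda\le1$. Work on the event of Lemma 2. From $Q_n(\hat g_\rho)\le Q_n(g^*)$,
$$S(\hat g_\rho)-R_n(g^*)\le\rho V_n(g^*)+\max_{0\le t\le1}(\lambda t-\rho t^2)\le2\rho v+\lambda^2+\min(\lambda,\lambda^2/\rho).$$
Both $\lambda\sqrt v$ and $\lambda^2$ are at most $\rho v+\min(\lambda,\lambda^2/\rho)$, so (9) gives (a).

The grid in (b) has a point within a factor of two of $\min(1,\lambda/\sqrt v)$. At that point, the last display is at most $C(\lambda\sqrt v+\lambda^2)$. The selected fit has no larger $S$, so (9) gives (b). ∎

### A.2 Proof of Proposition 6

Let $g$ be a fixed point and apply (7) with $h=g^*$. The left side is nonnegative.

If $1/(M+1)<\rho\le1$, then $0\le b<\rho$. With $s=\sqrt{V(g)}$, we get
$$\mathcal E(g)\le\rho v-\rho s^2+b(s+\sqrt v)^2\le\frac{\rho^2}{\rho-b}\,v=\frac{M\rho^2}{(M+1)\rho-1}\,v .$$
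If $1<\rho<2$, then (7) and (8) give $Q(g)-Q(g^*)\le(\rho-1)\mathcal E(g)$. Hence $\mathcal E(g)\le\rho v/(2-\rho)$.

For the converse with $\rho\le1$, let $Y=1$ and let every view observe the same uniform angle $\varphi$. The functions $u_m=\sqrt2\cos(\varphi+2\pi m/M)$ have mean zero, norm one and sum zero. For small $A,B>0$, let $\mathcal G_m=\{g_m,g_m^*\}$, where
$$g_m=(B-A)u_m,\qquad g_m^*=Bu_m+t,\qquad2t=2\rho AB-(\rho-b)A^2 .$$
Our choices below give $0<t<1$ and functions bounded by one.

A tuple with $k$ starred entries has risk at least $(1-tk/M)^2$, with equality for $k=0$ and $k=M$. So $g^*$ minimizes $R$, with $V(g^*)=B^2$, and $\mathcal E(g)=2t-t^2$. The expansion in the proof of Lemma 1 gives
$$M\{Q(g^{(m)})-Q(g)\}=-2t+2\rho(B-A)A+(\rho+b)(A^2+t^2)=(\rho+b)t^2>0,$$
so $g$ is a fixed point. Now let $B\to0$.

- If $\rho>b$, take $A=\rho B/(\rho-b)$. Then $\mathcal E(g)/B^2\to\rho^2/(\rho-b)$.
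- If $\rho\le b$, take $A=\sqrt B$. Then $\mathcal E(g)/B^2\to\infty$.

For $\rho\ge2$, let $\mathcal G_m=\{0,1\}$ and $Y=1-1/(2M)$. The tuple of ones minimizes $R$, so $v=0$. The tuple of zeros has positive excess risk. It is a fixed point, because changing one view adds $\{\rho+b-(2-1/M)\}/M\ge0$ to $Q$. ∎

### A.3 Proof of Proposition 7

Here $0\le b\le\rho/2$. The sample version of the left side of (7) is at least $-\Gamma(g)$, and $V_n(h-g)\le\frac32V_n(g)+3V_n(h)$. So for all tuples $g,h$,
$$Q_n(g)-Q_n(h)\le\Gamma(g)+\tfrac34\rho V_n(g)+\tfrac32\rho V_n(h). \tag{11}$$

*Number of updates.* Suppose that the iterates $g^0,\dots,g^{T-1}$ all fail the stopping test. Write $q_t=Q_n(g^t)$ and $a_t=q_t-q_{t+1}$. For $t<T$,
$$a_t\ge\Gamma(g^t)/M>1/(Mn),\qquad\rho V_n(g^t)<8\Gamma(g^t).$$
Thus (11) gives $q_s-q_t\le12M(a_s+a_t)$ for $s<t<T$.

Let $k=\lfloor(T-1)/2\rfloor$ and $H_j=\sum_{|i-k|\le j}a_i$. For $1\le j\le k$,
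$$H_{j-1}\le q_{k-j}-q_{k+j}\le12M(H_j-H_{j-1}).$$
Also $H_0>1/(Mn)$, and $H_k\le q_0\le M^{-1}\sum_m\|Y-g_m^0\|_n^2\le4$. Hence $\{1+1/(12M)\}^k\le4Mn$. This gives $k\le13M\log(4Mn)$, and $T\le2k+2$.

*Risk.* Work on the event of Lemma 2. For the output $g$ at weight $\rho$, the stopping test and (11) give
$$R_n(g)-R_n(g^*)\le\tfrac52\rho V_n(g^*)-\tfrac18\rho V_n(g)+1/n .$$
Therefore
$$S(g)-R_n(g^*)\le\tfrac52\rho(2v+\lambda^2)+2\lambda^2/\rho+1/n .$$
The grid has a point within a factor of two of $\max\{2/(M+1),\min(1,\lambda/\sqrt v)\}$. There the right side is at most $C(\lambda\sqrt v+\lambda^2+v/M)$. Apply (9) to $\tilde g$. ∎

### A.4 Proof of Proposition 9

Let $d=g-g^*$ and $w=(\bar g+\bar g^*)/2$. The two hybrids have predictors $w\pm(d_1-d_2)/4$, and both have risk at least $R(g^*)$. Using first $\ell''\le\beta$ and then $\ell''\ge\alpha$,
$$R(g^*)\le\mathrm E\,\ell(w,Y)+\tfrac\beta8V(d)\le R(g^*)+\tfrac12\mathcal E(g)-\tfrac\alpha8\|\bar d\|^2+\tfrac\beta8V(d).$$
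So $\alpha\|\bar d\|^2\le4\mathcal E(g)+\beta V(d)$.

The loss difference between $g$ and $g^*$ is at most $L|\bar d|$ in absolute value. Bernstein's inequality over the $N^2$ pairs gives, with probability at least $1-\delta/2$,
$$\mathcal E(g)\le R_n(g)-R_n(g^*)+CL(\lambda\|\bar d\|+\lambda^2).$$
The comparison of $V_n$ with $V$ in Lemma 2 involves neither $Y$ nor the loss, and we apply it at level $\delta/2$. Combining these bounds as in Lemma 2 gives (9) with a constant multiple of $\lambda$. Section A.1 then applies, with the trivial bound $\mathcal E\le2L$. ∎

## Appendix B. Lower bounds

### B.1 Proof of Proposition 2

We use a standard fact. If $Z_1,\dots,Z_J$ are independent means of $k$ fair signs and $2\le J\le e^k$, then
$$c\sqrt{(\log J)/k}\le\mathrm E\max_jZ_j\le(\mathrm E\max_jZ_j^2)^{1/2}\le C\sqrt{(\log J)/k}. \tag{12}$$
The lower bound follows from Sudakov minoration for Bernoulli processes (Talagrand, 2014, Chapter 5). The upper bound follows from Hoeffding's inequality, and needs neither independence nor $J\le e^k$.

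All views observe a variable $W$, uniform on $\{1,2,3\}$. Each model has one part on $\{W=1\}$ and another on $\{W\ne1\}$. These are chosen freely from $N'=\lfloor N/2\rfloor$ options and two options, respectively. The population and sample objectives then split into separate problems for the two parts.

Let $n_w$ count the samples with $W=w$. The event $\{n_1\ge n/4,\ n_3\ge n/4\}$ has probability at least $c$. We condition on sample values of $W$ in this event.

*The first part defeats small $\rho$.* Let $\eta$ and $\xi_{m,j}$, $0\le j<N'$, be independent fair signs. View $m$ observes $\eta$ and $(\xi_{m,j})_j$. For a small universal $a\le1/4$, put
$$\Delta=a\min(1,\varepsilon/\rho_-),\qquad t=a\Delta\varepsilon .$$
On $\{W=1\}$, let
$$Y=\frac\eta2-\frac\Delta M\sum_m\xi_{m,0},\qquad g_{m,0}=0,\qquad g_{m,j}=\Delta(\xi_{m,j}-\xi_{m,0})-t\eta\quad(j\ge1).$$
For a tuple with indices $j_m$, of which a fraction $q$ are nonzero,
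$$Y-\bar g=(\tfrac12+tq)\eta-\frac\Delta M\sum_m\xi_{m,j_m}.$$
Its conditional risk is $(\frac12+tq)^2+\Delta^2/M$. So the best first part is zero, with no disagreement, and this part contributes at least $tq/3$ to the excess risk.

Take sample means over the $n_1$ relevant observations. Let $z_{m,j}$ be the sample mean of $\eta\xi_{m,j}$, and let $A(g)=M^{-1}\sum_mz_{m,j_m}$. The $z_{m,j}$ are independent means of fair signs. Let $\omega$ be the largest absolute sample mean of $\xi_{m,j}\xi_{l,j'}$ with $m\ne l$. By (12) and $M\le N$, we have $\mathrm E\omega\le C\varepsilon$.

Expand the square and use $|g_{m,j}|\le3\Delta$. For all tuples and all $\rho\le\rho_-$, the sample objective differs from $\frac14+\Delta^2/M-\Delta A(g)$ by at most
$$2t+\Delta^2\omega+9\rho_-\Delta^2 .$$
The expectation of this bound is at most $Ca\Delta\varepsilon$.

Among all minimizers for all $\rho\le\rho_-$, let $\hat g$ have the smallest fraction $\hat q$. For $a$ small enough, (12) gives
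$$\mathrm EA(\hat g)\ge\mathrm E\max_jz_{1,j}-Ca\varepsilon\ge c\varepsilon .$$
On the other hand, $\mathrm Ez_{m,0}=0$, so Cauchy–Schwarz and (12) give
$$\mathrm EA(\hat g)\le\mathrm E\,\frac2M\sum_m\mathbf 1\{\hat j_m\ne0\}\max_j|z_{m,j}|\le C\varepsilon\sqrt{\mathrm E\hat q}.$$
Thus $\mathrm E\hat q\ge c$. Since $\hat q\le1$, we have $\hat q\ge c/2$ with probability at least $c/2$. As $t=a^2\min(\varepsilon,\varepsilon^2/\rho_-)$, the first bound follows.

*The second part defeats large $\rho$.* Choose numbers $u_m$ with $\sum_mu_m=0$ and $\frac12\le|u_m|\le1$. Put $s=\rho_+v/20$. On $\{W\ne1\}$, let $Y=\mathbf 1\{W=2\}$, and give view $m$ the two options
$$0\qquad\text{and}\qquad s\,\mathbf 1\{W=2\}+\sqrt v\,u_m\mathbf 1\{W=3\}.$$
If a fraction $q$ of the views take the second option, this part has risk at least $(1-sq)^2/3$, with equality at $q=0$ and $q=1$. So $q=1$ is optimal, and the whole problem lies in $\mathcal P(v)$.

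The second bound is trivial if $s=0$, so let $s>0$ and $\rho_+\le\rho\le1$. On $\{W=3\}$, the pointwise objective is at least $\rho M^{-1}\sum_mg_m^2\ge\rho vq/4$. The sample objective therefore exceeds its value at $q=0$ by at least
$$\frac qn\left(\frac{n_3\rho_+v}4-2n_2s\right).$$
This is positive for $q>0$, since $n_2\le2n_3$. Every such fit thus has $q=0$, and excess risk at least $s/3$. ∎

### B.2 Proof of Propositions 3 and 5

Let $K=\min\{M,\max(1,\lfloor\sqrt v/\varepsilon\rfloor)\}$ and $\theta=K\varepsilon/10\le1/10$. Split the views into $K$ groups, where group $k$ holds a fraction $w_k\in[1/(2K),2/K]$ of them. Let $\xi_{k,j}$, $1\le j\le N$, be independent fair signs. Each view in group $k$ observes $(\xi_{k,j})_j$ and has the class $\{\Delta\xi_{k,j}:j\le N\}$, with $\Delta$ chosen below.

Draw indices $J_1,\dots,J_K$ independently and uniformly. Let $Y\in\{-1,1\}$ have conditional mean
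$$\mu=\theta\sum_kw_k\xi_{k,J_k}.$$
If two index vectors differ in one entry, the Kullback–Leibler divergence between their sample laws is at most
$$n\,\mathrm E\frac{(\mu-\mu')^2}{1-\mu'^2}\le\frac{2n\theta^2w_k^2}{0.99}\le0.1\log N .$$
Apply Fano's inequality conditionally on the other indices. Any estimate $\hat J_k$ is wrong with probability at least $1-0.1-\log2/\log N\ge1/2$. So, with probability at least $1/3$, at least $K/4$ of the estimates are wrong. The same then holds for some fixed index vector.

For Proposition 5, take $\Delta=\theta$. Then $\mu=\bar g^*$ for the tuple with the true indices. We have $V(g^*)=0$ if $K=1$, and $V(g^*)\le\theta^2\le v$ otherwise. Given any predictor $h$, let $\hat J_k$ maximize $\langle h,\xi_{k,j}\rangle$ over $j$. By Bessel's inequality, its excess risk satisfies
$$\|h-\mu\|^2\ge\sum_k\tfrac12\theta^2w_k^2\,\mathbf 1\{\hat J_k\ne J_k\}.$$
With probability at least $1/3$, this is at least $cK\varepsilon^2$, which has the stated order.

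This also proves Proposition 3 when $\sqrt v\le M\varepsilon$. Otherwise $K=M$, and we take $\Delta=\sqrt v$. Every tuple then has $\|\bar g\|^2=v/M$ and $V(g)\le v$. The true indices are optimal, and each wrong index adds exactly $2\theta\Delta/M^2=\varepsilon\sqrt v/(5M)$ to the risk. A proper procedure therefore has excess risk at least $\varepsilon\sqrt v/20$ with probability at least $1/3$. In this case $\varepsilon^2\le\varepsilon\sqrt v$. ∎

### B.3 Proof of Proposition 4

The total penalty of the two disagreeing pairs equals that of the two agreeing pairs. So some disagreeing pair is penalized no more than some agreeing pair. By symmetry, take the latter to be $(1,1)$.

Let $Y\in\{-1,1\}$ have mean $(1+n^{-1/2})/2$. Then $g^*=(1,1)$, $v=0$, and every other pair has excess risk at least $n^{-1/2}$. The event $|\bar Y|<1/2$ has positive probability for each $n\ge2$, and by the central limit theorem this probability tends to $\Phi(-1/\sqrt3)$. It is therefore at least $c$.

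On this event, the predictor $0$ has strictly smaller sample error than $\pm1$. So $(1,1)$ is not a penalized minimizer, which proves (a). If the event occurs in both the training and validation sets, then $\rho=0$ yields the predictor $0$, and validation selects that predictor. This proves (b). ∎

### B.4 Proof of Proposition 8

We use the set disjointness theorem (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). Two parties holding $I_1,I_2\subseteq\{1,\dots,N\}$ need at least $cN$ bits of communication to decide whether the sets intersect with error probability at most $1/3$, even with shared randomness. We may assume that both sets are nonempty and that $v>0$.

Let $Y=0$ and let the $\xi_{k,j}$ be independent fair signs. For $k\le\lfloor M/2\rfloor$, views $2k-1$ and $2k$ observe $(\xi_{k,j})_{j\le N}$, and
$$\mathcal G_{2k-1}=\{\sqrt v\,\xi_{k,j}:j\in I_1\},\qquad\mathcal G_{2k}=\{-\sqrt v\,\xi_{k,j}:j\in I_2\}.$$
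If $M$ is odd, put $\mathcal G_M=\{0\}$. All these problems lie in $\mathcal P(v)$. If the sets intersect, the optimal risk is zero. A tuple in which no paired views use the same index has risk $2\lfloor M/2\rfloor v/M^2\ge v/(2M)$.

Suppose that a modular procedure makes at most $T$ calls and, on each of these problems, has excess risk below $v/(2M)$ with probability at least $2/3$. The sample law does not depend on the sets, so both parties can generate the sample and run the procedure with shared randomness. The owner of the relevant set answers each call by sending the smallest minimizing index, using $\lceil\log_2N\rceil$ bits.

The parties declare an intersection if some paired views use the same index in the output. They never err on disjoint sets, and they err with probability at most $1/3$ on intersecting sets. Hence $T\lceil\log_2N\rceil\ge cN$, which proves the claim. ∎
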